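# The Time–Space Phase Transition for Decoding Regular Gallager Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the belief propagation threshold $p_d$ of random regular Gallager codes, with bit degree at least 3, marks a jump in the cost of decoding. A decoder is any program with running time $T$, working memory $S$, read-only input and write-only output. It may depend arbitrarily on the code. On the erasure channel and on the binary symmetric channel, a block of length $N$ can be decoded with $TS=N^{1+o(1)}$ below $p_d$, and requires $TS\ge N^{2-o(1)}$ above it. Among decoders with $TS=o(N^2)$ that write the bits in an order independent of the received word, belief propagation has the smallest asymptotic bit error rate at all but countably many noise levels. No complexity assumption is used.

## 1 Introduction

A Gallager code can be decoded in principle up to a noise level $p_c$, but belief propagation (BP) stops working at a lower level $p_d$. Franz, Leone, Montanari and Ricci-Tersenghi [1] proposed that $p_d$ is a property of the decoding problem itself, and that it limits all linear-time algorithms. Their evidence came from replica calculations and simulated annealing. They left the extension to arbitrary linear-time algorithms as an open problem.

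The rigorous results known to us concern special classes of decoders. BP is optimal among algorithms that inspect a neighborhood of bounded radius [2]. On the erasure channel, adding all redundant checks up to a certain logarithmic weight does not move $p_d$ [3]. There are also lower bounds for LP and SDP hierarchies [4]. For unrestricted programs, the classical tool is the time–space tradeoff [5, 6]. Such tradeoffs have been studied for decoding from adversarial errors [7, 8], but those results do not locate a noise threshold.

We show that the time–space cost has a threshold, and that it is exactly $p_d$. The cheapest decoder that recovers the codeword with high probability has

$$
TS=\begin{cases}N^{1+o(1)}& p<p_d,\\ N^{2+o(1)}& p_d<p<p_c.\end{cases}
$$

For regular codes and the channels of Sec. 2, this proves the algorithmic conjecture of [1] for all decoders with memory $N^{1-\varepsilon}$. It does not cover decoders with linear memory.

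The difficulty is that a decoder can read a positive fraction of the received word, adaptively and with full knowledge of the graph. It then sees many loops, and density evolution no longer applies. We show that the loops can be closed one at a time along long paths. The decoder can then be imitated on independent trees, by steering each such path to a bit whose value is revealed. The revealed bits can be made so sparse that they do not help BP.

Section 2 defines the model and states the results. Section 3 describes small portions of the code. We treat the erasure channel in Sec. 4 and the general case in Sec. 5, and conclude in Sec. 6. The Appendices contain the calculations.

## 2 Error correcting codes, decoding algorithms and their cost

### 2.1 Codes and channels …

Fix $3\le l<k$. The parity check matrix is uniform among binary matrices with $N$ columns of weight $l$ and $M=Nl/k$ rows of weight $k$. A uniformly random codeword is transmitted, and we write its bits as spins $\sigma_i=\pm1$.

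For a symmetric channel with uniform input, put $m=\mathbb E[\sigma\mid\text{output}]=\tanh h$, where $h$ is the log-likelihood. We consider two kinds of channel families.

- The binary erasure channel (BEC), with erasure probability $0<p<1$.
- *Soft families* $Q_p$, with $p$ in an open interval. These are symmetric channels with finitely many outputs and finite log-likelihoods. For $p'<p$, the channel $Q_p$ must be a degraded version of $Q_{p'}$ with strictly smaller $\mathbb E m^2$. The binary symmetric channel with $0<p<1/2$ is an example.

The *computation tree* has a root variable with $l$ child checks. Each check has $k-1$ child variables, and each non-root variable has $l-1$ child checks. The root is in generation 0 and has a uniform spin. The children of each check are uniform subject to that check. Every spin is observed through the channel.

Let $P_{\rm BP}(p)$ be the least error probability for the root spin, given all observations. This is the bit error rate predicted by density evolution [2], and it is nondecreasing in $p$. The threshold $p_d$ separates $P_{\rm BP}=0$ from $P_{\rm BP}>0$.

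### 2.2 … and decoders

A *decoder* with time $T$ and space $S\ge\log_2N$ is a branching program with at most $2^S$ states. At each step it reads one received symbol, at a position determined by its state. The state and the symbol determine the next state and at most one output $(i,\hat\sigma_i)$. It halts within $T$ steps, having output every index exactly once. In particular $T\ge N$.

The program may depend arbitrarily on the code and the channel. This includes random access machines with $S$ bits of memory and unlimited precomputed tables. A randomized decoder is a distribution over programs, so it suffices to prove lower bounds for deterministic ones. A decoder is *ordered* if the order of its output indices does not depend on the received word.

Each statement in the next two theorems holds with probability tending to one over the code. The probabilities inside the statements refer to the codeword, the noise and the decoder's coins, and the bounds are uniform over decoders.

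**Theorem 1.**

(a) *On the BEC or a soft family, let $p<p_d$. For some constant $C$, there is an ordered decoder with $T\le N(\log N)^C$ and $S\le(\log N)^C$ that recovers the codeword with probability $1-o(1)$.*

(b) *On the BEC, let $p>p_d$. For some $c>0$, every decoder with $TS\le cN^2$ gets at least $cN$ bits wrong, with probability $1-o(1)$.*

(c) *On a soft family, let $p>p_d$ and fix $\varepsilon>0$. Every decoder with $TS\le N^{2-\varepsilon}$ gets at least $N^{1-\varepsilon}$ bits wrong, with probability $1-o(1)$.*

The exponent 2 is optimal in this model. A program with $T,S=O(N)$ can store the received word and output the most likely codeword, which succeeds below the maximum-likelihood threshold $p_c$.

**Theorem 2.** *On the BEC or a soft family, fix $p$ and $\varepsilon>0$. For some $c>0$, every ordered decoder with $TS\le cN^2$ gets at least $(P_{\rm BP}(p^-)-\varepsilon)N$ bits wrong, with probability at least $1-1/N$. Conversely, some ordered decoder with $T=O(N)$ and $S=O(\log N)$ gets at most $(P_{\rm BP}(p)+\varepsilon)N$ bits wrong on average.*

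Here $P_{\rm BP}(p^-)$ is the left limit. It equals $P_{\rm BP}(p)$ outside a countable set.

### 2.3 From decoders to probes

Fix $0<\delta<1$. A *probe* is a decision tree that adaptively reads at most $\delta N$ symbols and then guesses some of the bits. Running a decoder for $\lfloor\delta N\rfloor$ steps from a fixed state, and keeping its first guess for each bit, gives a probe. The following argument is that of Borodin and Cook [5].

**Lemma 1.** *Let $I$ be a set of bits, and put $K=\lceil T/\lfloor\delta N\rfloor\rceil$ and $s=\lceil |I|/2K\rceil$. Suppose that every probe has probability at most $\beta$ of guessing at least $s$ bits of $I$ with a fraction less than $\rho$ of these guesses wrong. Then a decoder makes at least $\rho|I|/2$ errors with probability at least $1-2^S\beta$.*

*Proof.* Cut the run into $K$ stages of at most $\lfloor\delta N\rfloor$ steps. Stages with fewer than $s$ outputs in $I$ account for at most half of $I$. Apply the hypothesis to the other stages, with a union bound over all starting states. ∎

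If $|I|=\Omega(N)$, then $s=\Omega(N^2/T)$.

## 3 The structure of small portions of the code

Fix an integer $L\ge2$, to be chosen later, and set

$$n=4L+1,\qquad \alpha=\frac1{10kn},\qquad \kappa=\frac{\alpha}{2k},\qquad r=\lceil1/\kappa\rceil .$$

The ball of radius $r$ around a variable is the subgraph of the Tanner graph induced by the nodes within $2r$ edges of it. Appendix A shows that, for some $\delta_0,\delta_1>0$, the following hold with high probability.

- **(G1)** Any $a\le\delta_0N$ checks involve at least $(k-1-\alpha/2)a$ variables.
- **(G2)** Any word of weight at most $\delta_1N$ in the row space is a sum of at most $\delta_0N/2$ rows.
- **(G3)** All but at most $\log N$ balls of radius $r$ are trees. No ball of radius $(\log\log N)^2$ contains two cycles.

We assume these properties from now on, and take $\delta=\frac\kappa2\min(\delta_1,\delta_0/2)$.

A *patch* $F=(V,A)$ consists of a set $A$ of checks and a set $V$ of variables that includes all variables of those checks. Let $\mu_F$ be the uniform law on the assignments to $V$ satisfying $A$. Call $F$ *small* if $|A|\le\delta_0N$, and put

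$$d(F)=|V|-(k-1-\alpha)|A|.$$

By (G1), a small patch satisfies

$$|A|\le|V|\le d(F)/\kappa. \tag{1}$$

A small patch is *closed* if no small patch containing it has smaller $d$. For small $F$, let ${\rm cl}(F)$ minimize $d$ among the small patches containing $F$. It is closed, and $d({\rm cl}(F))\le d(F)$.

Closures and statements like Lemma 2 are standard in proof complexity [9]. The function $d$ is a predimension in the sense of [10], and Lemma 3 adapts the path decompositions of [11].

**Lemma 2.** *If $F=(V,A)$ is closed and $d(F)\le2\delta N$, then the transmitted codeword restricted to $V$ has law $\mu_F$.*

*Proof.* We must show that any word of the row space supported in $V$ is a sum of checks of $A$. By (1) and (G2), it is the sum of a set $U$ of at most $\delta_0N/2$ checks. Adding $U$ and its variables to $F$ gives a small patch. Each added variable lies in at least two checks of $U\setminus A$. So $d$ changes by at most $(1+\alpha-k/2)|U\setminus A|$. Since $k\ge4$ and $F$ is closed, $U\subseteq A$. ∎

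**Lemma 3.** *If $F$ is closed and $F'\supseteq F$ is small, then $F'$ is obtained from $F$ by a sequence of the following moves.*

- **(M1)** *Add a patch disjoint from the current one.*
- **(M2)** *Add a check with one old variable and $k-1$ new ones.*
- **(M3)** *Add a bridge: checks $a_1,\dots,a_n$, where $a_j$ contains variables $v_{j-1}$ and $v_j$. The ends $v_0\ne v_n$ are old. The variables $v_1,\dots,v_{n-1}$, and the other $k-2$ variables of each $a_j$, are all new and distinct.*

*Proof.* By induction it suffices, when $F'\neq F$, to undo one move while keeping $F$. If a component of $F'$ misses $F$, undo (M1).

Otherwise there are $b\ge1$ checks in $F'\setminus F$. Call a variable *private* if it is outside $F$ and lies in exactly one check of $F'$. For each of the $b$ checks, let $\nu(a)\ge1$ count its non-private variables. If some $\nu(a)=1$, undo (M2).

Suppose then that all $\nu(a)\ge2$. Let $D$ be the set of non-private variables of $F'\setminus F$. Their degrees in $F'$ are at least 2. Let $e$ count the incidences between the $b$ checks and the variables of $F$. Counting incidences, and using closedness, we have

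$$\sum_a\nu(a)=e+\sum_{v\in D}\deg v,\qquad kb-\sum_a\nu(a)+|D|\ge(k-1-\alpha)b .$$

Together these give

$$\sum_a(\nu(a)-2)+e+\sum_{v\in D}(\deg v-2)\le2\alpha b. \tag{2}$$

Call one of the $b$ checks *plain* if $\nu(a)=2$ and both its non-private variables lie in $D$ and have degree 2. By (2), at most $6\alpha b$ checks are not plain.

The plain checks form paths, since a cycle of them would be a component missing $F$. Both ends of each path attach to non-plain checks, so there are at most $3k\alpha b$ paths. One of them therefore has at least $(1-6\alpha)/(3k\alpha)\ge n$ checks. Any $n$ consecutive checks on it form a bridge, which we undo. ∎

Call a set $I$ of variables *scattered* if its balls of radius $r$ are pairwise disjoint trees. By (G3) and greedy coloring, all but at most $\log N$ variables can be split into a bounded number $\chi$ of scattered color classes.

**Lemma 4.** *If $I$ is scattered, the patch $(I,\emptyset)$ is closed.*

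*Proof.* The function $d$ is additive over components and nonnegative on small patches. Consider a component of a small patch that contains $j\ge1$ elements of $I$. If it lies inside the ball of one of them, then $j=1$ and it is a tree, so $d=1+\alpha|A|\ge1$. Otherwise it contains at least $r$ variables of each of the $j$ balls, and (1) gives $d\ge\kappa rj\ge j$. ∎

## 4 Binary erasure channel: the hard bits

On the BEC we can exhibit a large set of bits about which no probe learns anything.

A *stopping set* is a set of variables that no check meets exactly once. Let ${\rm Core}(X)$ be the largest stopping set inside $X$, and let $E$ be the set of erased bits. We use the following result, in this Section only.

**Stability of the core** (Zhu [3, Theorem IV.6]). *For $3\le l<k$ and $p>p_d$ there are $\delta_*,\eta>0$ with the following property. With probability $1-o(1)$ over the code and $E$, every $D\subseteq{\rm Core}(E)$ with $|D|\le\delta_*N$ satisfies $|{\rm Core}({\rm Core}(E)\setminus D)|\ge\eta N$.*

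*Proof of Theorem 1(b).* By Markov's inequality, for a fraction $1-o(1)$ of codes this property holds with probability $1-o(1)$ over $E$. Fix such an $E$, and take $L\ge\max(2,1/\delta_*)$.

A *chain* in a stopping set $J$ is a sequence of distinct variables $w_1,\dots,w_L$ such that, for each $j<L$, some check meets $J$ exactly in $\{w_j,w_{j+1}\}$. Start with $J={\rm Core}(E)$. While $J$ has a chain, replace it by ${\rm Core}(J\setminus\{w_1\})$. Each deletion removes the whole chain, so there are at most $N/L\le\delta_*N$ deletions. The final $J$ has no chain, and $|J|\ge\eta N$. Choose a scattered $I\subseteq J$ of size $\lfloor\min(\delta,\eta/2\chi)N\rfloor$.

Use binary notation, and let $F$ be a small patch containing $I$. We claim that every $z\in\{0,1\}^I$ extends to a solution of the checks of $F$ supported in $J$. By Lemmas 3 and 4 it suffices to extend $z$ through each move. New variables get the value 0, with two exceptions.

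- In (M2), suppose the old variable has value 1. It lies in $J$, so the check contains another variable of $J$. Give that variable the value 1.
- In (M3), suppose $z_{v_0}=1$, and visit $a_1,a_2,\dots$ in turn. If $a_j$ has a variable in $J$ other than $v_{j-1}$ and $v_j$, give it the value 1 and stop. Otherwise $a_j$ meets $J$ exactly in $\{v_{j-1},v_j\}$; set $z_{v_j}=1$ and continue. Since there is no chain, this stops within $L$ checks. Treat the other end in the same way. The two parts do not meet, because $n=4L+1$.

This proves the claim.

Now take a leaf of a probe, and let $F$ be the closure of $I$ together with the positions read on the way to that leaf. Then $d(F)\le2\delta N$, so the codeword has law $\mu_F$ on $F$ by Lemma 2. Adding the extension of $z$ preserves $\mu_F$. It also preserves the symbols read, because $J\subseteq E$. Hence the bits of $I$ are uniform and independent given the leaf.

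By Hoeffding's inequality, Lemma 1 applies with $\rho=1/4$ and $\beta=e^{-s/8}$. If $TS\le cN^2$ with $c$ small, then $s\ge16S$ and $2^S\beta\le1/N$. The decoder thus makes at least $|I|/8$ errors with probability $1-o(1)$. ∎

## 5 The general channel: imitating a probe on trees

### 5.1 The marked tree

For each variable in generations $1,1+L,1+2L,\dots$ of the computation tree, mark one of its descendants $L$ generations below. The marks have the following property:

> From any variable, and through any of its child checks, there is a downward path of at most $2L$ checks that ends at a marked variable.

Let $Z$ consist of all channel observations on the tree, together with the exact spins of the marked variables. Put $m_L=\mathbb E[\sigma_{\rm root}\mid Z]$. Then $q=(1-|m_L|)/2$ is the least error probability for the root given $Z$.

**Proposition 1.**

(i) *On the BEC or a soft family, $\liminf_{L\to\infty}\mathbb E\,q\ge P_{\rm BP}(p^-)$.*

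(ii) *On a soft family with $p>p_d$, let $L$ be large enough. Then for every $b>0$ there is $C_b$ such that $\mathbb P(q\le t)\le C_bt^b$ for all $t>0$.*

The proof is in Appendix B.

### 5.2 The imitation

**Proposition 2.** *Let $I$ be scattered with $|I|\le\delta N$, and fix a probe. Take independent marked trees indexed by $I$, with data $(Z_i)_{i\in I}$. There is a randomized procedure that sees only $(Z_i)$ and returns a leaf of the probe, with the following property. The root spins and the returned leaf have the same joint law as $(\sigma_i)_{i\in I}$ and the leaf reached on the actual received word.*

*Proof.* Start from the closed patch $F=(I,\emptyset)$. When the probe asks for position $j$, replace $F$ by ${\rm cl}(F\cup\{j\})$, through a fixed sequence of moves given by Lemma 3. Each query raises $d$ by at most 1, so $d(F)\le2\delta N$ throughout.

Each variable of the patch receives a spin and an observation, in one of two ways.

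- A *copied* variable is identified with a variable of one of the trees, and inherits its spin and observation. The procedure knows the observation, and also the spin if that tree variable is marked.
- For an *invented* variable, the procedure draws the spin itself and passes it through a fresh copy of the channel.

The elements of $I$ are copied from the roots. The moves are carried out as follows.

**(M1)** Invent the new spins, uniformly subject to the new checks.

**(M2)** If the old variable $v$ is invented, invent the new spins uniformly subject to the check. If $v$ is copied, copy the new variables from the children of an unused child check of its image. Such a check exists: both $v$ and its image have degree $l$, and the used checks at the image correspond to distinct checks of the current patch at $v$.

**(M3)** If $v_0$ is copied, take an unused child check of its image. Follow a downward path through it to a marked variable, using $j\le2L$ checks. Copy $a_1,\dots,a_j$ and their new variables from the checks of this path, placing $v_1,\dots,v_j$ on the path. If $v_0$ is invented, put $j=0$. In both cases the procedure knows the spin of $v_j$. Do the same from $v_n$.

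At least one check remains in the middle of the bridge, and the spins at both ends of this middle part are known. Invent its other spins uniformly subject to its checks.

After the moves, answer the query with the observation assigned to the requested variable.

To verify the law, fix a leaf. Along the branch leading to it, the moves and the identifications are deterministic. Perform them regardless of the answers obtained. The used part of each tree is connected and contains the root, so everything below an unused check is unused.

It follows that, in each move, the new spins are uniform among the extensions of the old spins that satisfy the new checks. For (M3), this uses that every assignment to the two copied parts has the same number of completions, since each middle check has a variable lying in no other check of the patch. In every move, the number of extensions does not depend on the old spins. So the spins of the final patch $F$ have law $\mu_F$, and its observations are conditionally independent channel outputs.

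By Lemma 2, this is the true law on $F$. Both the procedure and the actual probe reach the chosen leaf exactly when the observations agree with the answers on its branch. The joint probabilities therefore coincide. ∎

We use the Proposition through the following consequence, in which $q_i$ is the value of $q$ for tree $i$.

> **(∗)** Given $(Z_i)$ and the coins of the procedure, the guesses of the probe are fixed. Its guesses on $I$ are wrong independently, with probabilities at least $q_i$. The $q_i$ are independent copies of $q$.

### 5.3 Arbitrary decoders

*Proof of Theorem 1(c).* Take $L$ as in Proposition 1(ii), and a scattered set $I$ of size $\lfloor\min(\delta,1/2\chi)N\rfloor$. In Lemma 1 we then have $s=\Omega(N^\varepsilon S)$.

Put $t=N^{-\varepsilon/2}$. For large $N$, Proposition 1(ii) gives $\mathbb P(q\le t)\le N^{-2}$. So the probability that at least $s/2$ of the $q_i$ are at most $t$ is bounded by $N^{-s/2}$.

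Outside this event, suppose that a probe guesses $s'\ge s$ bits of $I$. By (∗), at least $s'/2$ of these guesses are independently wrong with probability at least $t$ each. By Chernoff's bound, fewer than $s't/4$ are wrong with probability at most $e^{-st/16}$.

Lemma 1 thus applies with $\rho=t/4$ and $\beta=N^{-s/2}+e^{-st/16}$. Here $2^S\beta=o(1)$, and $t|I|/8\ge N^{1-\varepsilon}$ for large $N$. ∎

### 5.4 Ordered decoders

*Proof of the lower bound in Theorem 2.* Write $P=P_{\rm BP}(p^-)$, and assume $\varepsilon<P$. Choose $L$ with $\mathbb Eq\ge P-\varepsilon/4$. Cut the output order into consecutive groups of $s=\lceil CS\rceil$ indices, where $C$ is a large constant. Since $S\le cN$, a small enough $c$ ensures $s\le\min(\delta,\varepsilon/8)N$.

Split each complete group by color. Call a resulting scattered set $I$ *large* if $|I|\ge\varepsilon s/8\chi$.

Fix a large $I$ and a state of the decoder. Consider the probe starting from that state, with the guess $+1$ on any bit of $I$ that it does not output. By (∗), its number of errors on $I$ stochastically dominates a binomial variable with parameters $|I|$ and $\mathbb Eq$. It is therefore below $(P-\varepsilon/2)|I|$ with probability at most

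$$e^{-\varepsilon^2|I|/8}\le2^{-3S},$$

provided $C$ is large. A union bound over states and large sets shows that, with probability at least $1-1/N$, none of these events occurs.

Now consider the actual run. Call a group *slow* if its outputs span more than $\delta N$ steps. Slow groups contain at most $sT/(\delta N)\le\varepsilon N/8$ indices, for small $c$. Every other complete group is output in full by one of the probes above.

The slow groups, the sets that are not large, the incomplete group and the uncolored variables together contain at most $\varepsilon N/2$ indices. The number of errors is thus at least $(P-\varepsilon/2)(1-\varepsilon/2)N\ge(P-\varepsilon)N$. ∎

### 5.5 The matching algorithms

These are standard uses of density evolution [2, 13].

For the converse in Theorem 2, estimate each bit in turn by BP on its ball of a large fixed radius. This takes $O(1)$ reads per bit and $O(\log N)$ memory. All but $o(N)$ of these balls are trees, so the error rate is as claimed.

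For Theorem 1(a), let $b_t=\mathbb E\sqrt{1-m^2}$ be the Bhattacharyya parameter of a variable message of depth $t$. Below $p_d$ we have $b_t\to0$ and $b_{t+1}\le((k-1)b_t)^{l-1}$ [2]. Since $l\ge3$, some $t=O(\log\log N)$ gives $(k-1)b_t\le N^{-2}$. The message from a single check whose branch is a tree to that depth then has error probability at most $N^{-2}$.

By (G3), every variable has such a check: its ball contains at most one cycle, and at most two of its $l\ge3$ edges lead to that cycle. Decode each bit in turn from this branch, which has $(\log N)^{O(1)}$ variables. A union bound over the bits finishes the proof. ∎

## 6 Conclusion

For regular Gallager codes on the channels considered here, the exponent of the time–space cost of decoding jumps from 1 to 2 at the BP threshold. This gives $p_d$ a meaning independent of the algorithm, as anticipated in [1]. The proof makes no statement about the metastable states of the spin model.

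Three questions remain open here:

- Does the bound $p_d$ hold for decoders with linear time and linear memory? Branching programs of that size decode up to $p_c$, so a different model is needed.
- Does Theorem 2 hold when the output order depends on the received word?
- Do the results extend to irregular ensembles? Our steering of bridges uses that all downward paths in the tree look alike.

## A Calculations: the Tanner graph

We use the configuration model. It is simple with probability bounded away from zero, so its high-probability statements transfer to our ensemble.

**(G1).** Expose one by one the $ka$ edges of a fixed set of $a$ checks. Each hits a previously seen variable with probability at most $2ka/N$. A violation needs more than $(1+\alpha/2)a$ such hits. The total probability of a violation is at most

$$\sum_{1\le a\le\delta_0N}\Big(\frac{eN}a\Big)^a2^{ka}\Big(\frac{2ka}N\Big)^{(1+\alpha/2)a}\le\sum_{1\le a\le\delta_0N}\big[C(a/N)^{\alpha/2}\big]^a .$$

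This is $o(1)$ for small $\delta_0$. We also take $\delta_0\le1/l$.

**(G2).** Let $\mathsf h$ be the binary entropy. A fixed set of $wM$ checks is matched to a uniform subset of $wlN$ of the $lN$ variable sockets. Let $\mathcal S$ be the family of such subsets in which at most $\delta_1N$ variables have an odd number of chosen sockets, where $\delta_1<1/2$.

In a uniform element of $\mathcal S$, each socket is chosen with probability $w$, by symmetry. The element is determined by the first $l-1$ sockets of each variable and by the set of odd variables. Subadditivity of entropy gives

$$\log_2|\mathcal S|\le(l-1)N\mathsf h(w)+N\mathsf h(\delta_1).$$

Hence the expected number of sets of $wM$ rows whose sum has weight at most $\delta_1N$ is at most

$$(lN+1)\,2^{N[\mathsf h(\delta_1)-(1-l/k)\mathsf h(w)]}.$$

Choose $\delta_1$ with $\mathsf h(\delta_1)<(1-l/k)\mathsf h(\delta_0/2)$. With high probability, all such sets have $w<\delta_0/2$ or $w>1-\delta_0/2$. In the second case, if $l$ is even, the complementary set has the same sum. If $l$ is odd, the sum has weight at least $(1-l\delta_0/2)N>\delta_1N$, so this case does not occur.

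**(G3).** Expose a ball, and let $m$ bound its number of edges. It closes one cycle with probability $O(m^2/N)$, and two with probability $O(m^4/N^2)$. For the first assertion use $m=O(1)$ and Markov's inequality. For the second use $m=N^{o(1)}$ and a union bound.

## B Calculations: the marked tree

Whenever we use log-likelihoods, we condition on all spins being $+1$, as symmetry allows. Messages then lie in $(-\infty,+\infty]$, and messages from disjoint subtrees are independent.

### B.1 Comparing channels

For a symmetric channel $W$ and $0\le u<1$, put

$$\phi_W(u)=\mathbb E\,\frac{1-m^2}{1-um^2}=\mathbb Ef_u(h),\qquad f_u(h)=\frac1{1+(1-u)\sinh^2h}.$$

Here $0\le f_u\le1$ and $|f_u'|\le2$. The function $\phi_W$ is continuous, and tends to $\mathbb P(|m|<1)$ as $u\to1$. For an erasure channel it is constant.

Write $W\preceq W'$ if $\phi_W\ge\phi_{W'}$ everywhere. This is the less-noisy order; see [12] for its $\chi^2$ characterization and its use with BP. We need three facts.

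1. The integrand equals $1-(1-u)\sum_{j\ge0}u^jm^{2j+2}$. By Jensen's inequality, $\phi_{Q_p}>\phi_{Q_{p'}}$ on $[0,1)$ whenever $p'<p$. This includes the BEC.
2. If the input has prior mean $a$, its expected posterior variance is $(1-a^2)\phi_W(a^2)$. Observing it through both $W'$ and $W$ therefore leaves expected variance $\mathbb E[(1-a'^2)\phi_W(a'^2)]$, where $a'$ is the posterior mean after $W'$. So variable nodes preserve the order. They also preserve strict inequality on $[0,1)$, unless $W'$ is perfect.
3. A check node multiplies $m$ by an independent factor $\theta$. The result satisfies
$$1-\phi(u)=\mathbb E\Big[\frac{\theta^2(1-u)}{1-u\theta^2}\big(1-\phi_W(u\theta^2)\big)\Big].$$
So check nodes preserve the order.

Let $\mathcal D_p$ be one step of density evolution. It maps the channels at the $B=(k-1)(l-1)$ variables one generation below a non-root variable to the channel at that variable, including its own observation. It is monotone in each input.

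Fix $p'<p$ with $P_{\rm BP}(p')>0$. Let $W_*=\mathcal D_{p'}W_*$ be the channel from a non-root spin to all observations in its unmarked subtree at noise $p'$. It is not perfect. Write $\phi_*=\phi_{W_*}$.

### B.2 The fixed point has no infinite messages

We claim that, for a soft family, $z=\mathbb P_{W_*}(|m|=1)$ is zero.

Suppose not, so that $0<z<1$. With $y=z^{k-1}$, the fixed point equation gives $1-z=(1-y)^{l-1}$. Let $X$ and $Y$ be the variable and check messages conditioned to be finite. Then $X$ has the law of $h+Y_1+\dots+Y_{l-1}$, with independent terms. With probability

$$\rho=\frac{(k-1)\,y\,(1-z)}{z\,(1-y)},$$

a check with finite output has exactly one finite input. In that case $Y$ is a copy of $X$.

A finite log-likelihood $\Lambda$ of a symmetric channel satisfies $\mathbb Ee^{-2\Lambda}=1$. So $\mathbb Ee^{-\lambda\Lambda}\le1$ for $0<\lambda<2$, strictly unless $\Lambda\equiv0$. Since $h\not\equiv0$, the function $\psi(\lambda)=\mathbb Ee^{-\lambda X}$ obeys

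$$\psi<1,\qquad \psi\le(1-\rho+\rho\psi)^{l-1}.$$

As $\lambda\to0$ we have $\psi\to1$, which forces $(l-1)\rho\le1$.

On the other hand, $k-1=\ln y/\ln z$ and $l-1=\ln(1-z)/\ln(1-y)$. Therefore

$$(l-1)\rho=\frac{g(y)}{g(z)},\qquad g(t)=\frac{t\ln t}{(1-t)\ln(1-t)}=\frac{\sum_{j\ge0}(1-t)^j/(j+1)}{\sum_{j\ge0}t^j/(j+1)}.$$

The function $g$ is strictly decreasing and $y<z$. So $(l-1)\rho>1$, a contradiction.

### B.3 A channel that density evolution makes strictly worse

Let $W_\gamma$ reveal the spin with probability $\gamma$ and otherwise act as $W_*$. Then $\phi_{W_\gamma}=(1-\gamma)\phi_*$. We claim that, for all small $\gamma>0$,

$$\inf_{0\le u<1}\big[\phi_{\mathcal D_pW_\gamma}(u)-\phi_{W_\gamma}(u)\big]>0. \tag{3}$$

Let $\phi_0$ correspond to $\mathcal D_pW_*$, and let $\phi_1$ correspond to the same step with one input made perfect. Expanding in the number of revealed inputs gives, uniformly in $u$,

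$$\phi_{\mathcal D_pW_\gamma}-\phi_{W_\gamma}=(\phi_0-\phi_*)+\gamma\big[\phi_*-B(\phi_0-\phi_1)\big]+O(\gamma^2).$$

By facts 1 and 2, $\phi_0>\phi_*$ on $[0,1)$. For the BEC these functions are constant, and (3) follows.

For a soft family, B.2 shows that $\phi_*$, $\phi_0$ and $\phi_1$ all tend to 1 as $u\to1$. For $\phi_1$, this uses that the check with a perfect input still has $k-2$ finite ones. So the square bracket exceeds $1/2$ on some interval $[u_0,1)$. On $[0,u_0]$, the difference $\phi_0-\phi_*$ has a positive minimum. This proves (3).

### B.4 The marks do not help

Take a subtree of depth $L$ with $W_\gamma$ at every leaf. The channel at its top is $\mathcal D_p^LW_\gamma\preceq\mathcal D_pW_\gamma$. Let $U_L$ be the channel obtained by making one leaf perfect.

Follow the path from this leaf to the top. Let $\Delta$ be the absolute difference between the messages in the two experiments, with $\infty-\infty=0$. A variable node does not increase $\Delta$. A check node applies $x\mapsto{\rm arctanh}(\theta\tanh x)$, where $\theta$ is the product of its other inputs $m$. After this step the difference is at most

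$$\min\big(|\theta|\Delta,\ 2\,{\rm arctanh}|\theta|\big).$$

The $L$ factors $\theta$ are independent, and they come from channels $\preceq W_\gamma$. Hence $\mathbb E(1-\theta^2)\ge v:=\phi_{W_\gamma}(0)>0$. Each factor thus satisfies $\theta^2\le1-v/2$ with probability at least $v/2$.

It follows that $\Delta\to0$ in probability at the top as $L\to\infty$. The change in $\phi$ is at most $\mathbb E\min(1,2\Delta)\to0$, uniformly in $u$. By (3), $U_L\preceq W_\gamma$ for all large $L$.

Below generation 1, the marked tree consists of blocks of depth $L$, each with one perfect leaf. Start with the useless channel after finitely many blocks, and apply $U_L\preceq W_\gamma$ and monotonicity to each block. Passing to the limit by martingale convergence, we obtain:

> **(∗∗)** For a variable in a generation $\equiv1\pmod L$, the channel given by the observations in its subtree and the marks strictly below it is $\preceq W_\gamma$.

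*Proof of Proposition 1(i).* Let $m_{\rm BP}$ be the posterior mean of the root without marks, and put $\mathcal E(p)=\mathbb E(1-m_{\rm BP}^2)$. By (∗∗), for large $L$,

$$\mathbb E(1-m_L^2)\ge(1-\gamma)^{l(k-1)}\mathcal E(p').$$

Letting $\gamma\to0$ gives $\liminf_L\mathbb E(1-m_L^2)\ge\mathcal E(p')$ for every $p'<p$. The case $P_{\rm BP}(p')=0$ is trivial, since then $\mathcal E(p')=0$.

The variable $m_{\rm BP}$ is a conditional expectation of $m_L$. So, if $\mathcal E$ is continuous at $p$,

$$\mathbb E(m_L-m_{\rm BP})^2=\mathcal E(p)-\mathbb E(1-m_L^2)\to0 .$$

Hence $\mathbb Eq\to P_{\rm BP}(p)$ at such points. The monotone function $\mathcal E$ has continuity points arbitrarily close below any $p$, and $\mathbb Eq$ is nondecreasing in the noise. The claim follows. ∎

### B.5 Large messages are rare

*Proof of Proposition 1(ii).* Take $p'\in(p_d,p)$ and a small $\gamma\le1/(8(l-1))$. Let $L$ be large enough for (∗∗), and let $h_0$ bound the channel log-likelihoods in absolute value.

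Let $X_v$ be the log-likelihood of $v$ given the observations in its subtree and the marks strictly below it. Let $\tau_g(x)$ be the maximum of $\mathbb P(|X_v|>x)$ over generation $g\ge1$.

By B.2, we can choose $u<1$ with $\phi_{W_\gamma}(u)\ge1-2\gamma$. Then choose $x_0$ with $f_u(x_0)\le1/2$. For $g\equiv1\pmod L$, statement (∗∗) gives $\tau_g(x_0)\le4\gamma$, so $(l-1)\tau_g(x_0)\le1/2$.

Every check has at most one marked child. The magnitude of its message is at most that of each input. So its tail is bounded by $\tau_{g+1}^{k-2}$ when its children are in generation $g+1$. Since $k-2\ge2$, this gives

$$(l-1)\,\tau_g\big(h_0+(l-1)x\big)\le\big[(l-1)\,\tau_{g+1}(x)\big]^{k-2}.$$

Iterating, and using $k-2\ge l-1\ge2$, we get

$$\tau_g\big((l-1)^j(x_0+h_0)\big)\le2^{-(l-1)^j}\qquad\text{whenever } g+j\equiv1\pmod L.$$

The admissible values of $j$ are $L$ apart. Hence $\tau_g(x)\le Ce^{-bx}$ for some $b>0$, uniformly in $g$.

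This bound improves itself. The check messages have tails at most $C^2e^{-2bx}$, so their exponential moments of order $3b/2$ are uniformly bounded. By independence the same holds for the $X_v$, and $b$ can be replaced by $3b/2$. Repeating this, all exponential moments are finite. The same is then true of the root log-likelihood $H$. Since $q=1/(1+e^{2|H|})$, Markov's inequality finishes the proof. ∎
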